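# A golden-ratio threshold for majorization–minimization methods applied to nonconvex ℓ_p fitting of a gray value

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive and fixed quadratic majorants for ℓ_p–ℓ_q minimization are usually compared by their cost. We ask whether they lead to the same minimizer when $p<1$, and answer this question for the problem of fitting one gray value to quantized data with a smooth, even, log-concave histogram. The number of gray levels tends to infinity, the smoothing is weak enough for the levels to create local minimizers, and the initial guess is random. Fixed majorants stop next to the initial guess for every $p<1$. Adaptive majorants jump over local minimizers, and their error, relative to the range of gray values, tends to zero in probability if and only if $p>(3-\sqrt5)/2$. For $p<1/2$ we determine the limit distribution of the computed solution.

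## 1 Introduction

We study majorization–minimization (MM) methods for the smoothed ℓ_p–ℓ_q functional

$$
\frac1p\sum_i\phi_{p,\varepsilon}((Ax-b)_i)+\frac\mu q\sum_i\phi_{q,\varepsilon}((Lx)_i),\qquad \phi_{z,\varepsilon}(t):=(t^2+\varepsilon^2)^{z/2}, \tag{1}
$$

in the nonconvex case $0<p<1$. Huang, Lanza, Morigi, Reichel, and Sgallari [4] majorize each term by a parabola, whose aperture is either the widest possible (*adaptive*) or the same in every iteration (*fixed*). In generalized Krylov subspaces, these choices give the AMM-GKS method, introduced in [7], and the cheaper FMM-GKS method. The convergence analysis in [4] treats the two alike, and their restorations for $p=0.7$ have almost the same quality.

However, when $\varepsilon$ is small, every data value can create a local minimizer. Can either method pass these minimizers, and does the answer depend on $p$? We settle this for the model problem

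$$
\min_{x\in\mathbb R}\mathcal J(x),\qquad \mathcal J(x):=\frac1p\sum_{j=-m}^m c_j\,\phi_{p,\varepsilon}(x-j). \tag{2}
$$

Up to scaling and an additive constant, this is (1) restricted to constant images, with $A=I$ and $L$ a discrete gradient. The weight $c_j$ is proportional to the number of pixels of $b$ with gray level $j$.

A heuristic suggests the answer. An adaptive step has length of order $m^p$, and each level captures the iterates that land within about $m^{-p/(1-p)}$ of it. If the landing points were random, the iteration would travel a distance of order $m^{p(2-p)/(1-p)}$. This exceeds the width of the histogram precisely when

$$
p>p_*:=\frac{3-\sqrt5}{2}\approx0.382,
$$

which is the inverse square of the golden ratio. The difficulty is that the iteration is deterministic. Moreover, its map has a critical point between any two levels, so the landing points might concentrate.

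Our contributions concern smooth, even, log-concave histograms, $\varepsilon=o(m^{-p/(1-p)})$, a uniformly distributed initial guess, and $m\to\infty$:

(a) Fixed majorants move the initial guess by at most about one level (Proposition 1).

(b) Adaptive majorants end within $o(m)$ of the global minimizer, in probability, if and only if $p>p_*$. For $p<1/2$ the computed solution obeys an explicit limit law (Theorem 9 and Corollary 10).

(c) The same holds for FMM-GKS and AMM-GKS applied to denoising with $q<p$, provided that the initial image is constant, the initial subspace contains the constant images, and $\varepsilon$ tends to zero sufficiently fast (Corollary 11).

Section 2 states the assumptions and treats fixed majorants. Section 3 describes the adaptive step, and Sect. 4 bounds the density of the iterates. The main results are proved in Sect. 5 and applied to denoising in Sect. 6. Section 7 contains concluding remarks.

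### 1.1 Related work

The two majorants correspond to the multiplicative and additive half-quadratic methods, whose rates for convex problems are compared by Nikolova and Ng [9]. For nonconvex problems, the guarantees in [4] and those of Pasha et al. [10] concern stationarity. Local convergence of order $2-p$ for reweighted least squares is shown by Daubechies et al. [3] and Peng et al. [11]. The latter also observe that a small fixed $\varepsilon$ can fail when $p<1$. In our setting, this fast local convergence is what traps the iterates. Kong and Tao [6] show that gradient descent with a large step can be chaotic on multiscale objectives and thereby leave small local minima. We know of no earlier threshold in $p$, or limit law, for the passage of an MM method through such local minimizers.

Our proofs borrow three ideas from dynamical systems: transfer operators [8], the recovery of derivatives along critical orbits [1], and escape rates through small holes [5]. The closest maps are the strongly expanding circle maps of Blumenthal and Yang [2], who add noise in every step. Here only the initial guess is random, and we prove the required estimates directly.

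## 2 The model problem and the two majorants

Fix $0<p<1$ and $0<s_0<s_1<1$. We assume the following throughout.

- (A1) $f\in C^1(\mathbb R)$ is even, positive and log-concave on $(-1,1)$, and zero elsewhere.
- (A2) $c_j\ge0$ and $c_j=f(j/m)+O(m^{-2})$ for $|j|\le m$, while $c_j=0$ for $|j|>m$.
- (A3) $0<\varepsilon=o(m^{-p/(1-p)})$.
- (A4) $x_0$ is uniformly distributed on $[-s_0m,s_0m]$.

The error term in (A2) allows for integer pixel counts. All statements are for large $m$. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ do not depend on $m$, and the estimates are uniform in the points and indices involved.

Define the odd function

$$
G(s):=\frac1{f(s)}\int_0^\infty\big(f(s+r)-f(s-r)\big)\,r^{p-1}\,dr,\qquad |s|<1 .
$$

Since $f'/f$ is nonincreasing and not constant, differentiation of the ratios $f(s\pm r)/f(s)$ gives $G'<0$. The functions $m^{-1-p}\mathcal J(ms)$ converge uniformly on $[-1,1]$ to a function with derivative $-fG$. Hence every global minimizer of $\mathcal J$ is $o(m)$.

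Let $w(r):=(r^2+\varepsilon^2)^{p/2-1}$. The adaptive majorant of $\phi_{p,\varepsilon}/p$ at $r$ has second derivative $w(r)$, and the fixed one has second derivative $\varepsilon^{p-2}$; see [4, Definition 2]. The MM methods therefore iterate the maps

$$
F(x):=\frac{\sum_j j\,c_jw(x-j)}{\sum_jc_jw(x-j)},\qquad F_{\rm fix}(x):=x-\frac{\mathcal J'(x)}{\varepsilon^{p-2}\sum_jc_j}.
$$

For fixed $m$, both methods decrease $\mathcal J$ by at least a constant times $|x_{k+1}-x_k|^2$, so the steps and the derivatives $\mathcal J'(x_k)$ tend to zero. The analytic function $\mathcal J$ has finitely many stationary points. Thus the iterates have a limit $x_\infty$.

**Proposition 1** *Every integer $j$ with $|j|\le s_1m$ is within $\varepsilon$ of a local minimizer of $\mathcal J$. For every $|x_0|\le s_0m$, the fixed majorants give $|x_\infty-x_0|\le1+2\varepsilon$.*

*Proof* We have $\mathcal J'(j\pm\varepsilon)=\pm2^{p/2-1}c_j\varepsilon^{p-1}+O(m^p)$, and the first term dominates by (A3). Since $\mathcal J''\le\varepsilon^{p-2}\sum_jc_j$, the map $F_{\rm fix}$ is nondecreasing. Its iterates therefore cannot pass a stationary point. ∎

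Assumption (A3) singles out the regime of interest. If instead $\varepsilon\le1$ and $\varepsilon m^{p/(1-p)}\to\infty$, then $m^{-p}\mathcal J'(ms)\to-f(s)G(s)$ uniformly for $|s|\le s_1$, and all stationary points in this range are $o(m)$.

## 3 The adaptive step

From now on $x_{k+1}=F(x_k)$. Introduce the 1-periodic $C^1$ function $h$, which vanishes at the integers, and its mean,

$$
h(y):=\Big(\sum_{l\in\mathbb Z}|y-l|^{p-2}\Big)^{-1},\qquad \bar h:=\int_0^1h(y)\,dy .
$$

Set

$$
\Lambda(x):=m^p|G(x/m)|,\qquad \delta(x):=\Lambda(x)^{-1/(1-p)},\qquad D(x):=\frac{\bar h\,\Lambda(x)}{2\,\delta(x)} . \tag{3}
$$

We will see that $\bar h\Lambda$ is the mean step, $2\delta$ the width of a trap, and $D$ the mean distance traveled before capture. Note that $\Lambda(x)\asymp m^{p-1}|x|$. Over distances $O(\Lambda)$, the quantities (3) change by factors $1+o(1)$, so we often omit their arguments.

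The assumptions are invariant under reflection, so we consider $x_0<0$. Let $C_j:=[j-\frac12,j+\frac12)$ be the cell of level $j$, and let $d(x)$ be the distance from $x$ to $\frac12\mathbb Z$. Fix constants $\theta\in(0,1)$, $\lambda$, and $\eta$ with

$$
1<\lambda<(2-p)\theta^{1-p},\qquad \eta=\tfrac12\min\{p,(1-p)^2\}.
$$

**Proposition 2** *Let $-s_1m\le j\le-m^{1-p+\eta}$ and $x=j+y$.*

*(a) If $|y|\le\frac12$, then*
$$F(x)-j=\Lambda\,(h(y)+o(1)),\quad F'(x)=\Lambda\,(h'(y)+o(1)),\quad F(x+1)-F(x)=1+O(m^{p-1}).$$

*(b) If $\theta\delta/2\le|y|\le\frac14$, then*
$$F(x)-j\asymp\Lambda|y|^{2-p},\qquad \operatorname{sgn}(y)F'(x)\asymp\Lambda|y|^{1-p},\qquad |F''(x)|\lesssim\Lambda|y|^{-p}.$$
*Moreover, $|F'(x)|\ge\lambda$ for $\theta\delta\le|y|\le\frac14$, and $|F'(x)|\lesssim1$ for $|y|\le\theta\delta$. If $y=o(1)$, then $F(x)-j=(1+o(1))\Lambda\,(y^2+\varepsilon^2)^{1-p/2}$.*

*(c) On $[j+\frac14,j+\frac34]$, the map $F$ has exactly one critical point $\xi_j=j+\frac12+O(1/\Lambda)$. It is a maximum, and $|F'(x)|\asymp\Lambda|x-\xi_j|$ and $|F''(x)|\lesssim\Lambda$ on this interval.*

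*(d) The values $v_j:=F(j+\frac12)$ satisfy $v_{j+1}-v_j=1+m^{p-1}\big(h(\tfrac12)G'(j/m)+o(1)\big)$.*

*(e) $F$ maps $[j-\frac12,|j|+\frac12]$ into $(j,|j|)$. In particular, the iterates never return to an earlier cell in this range.*

*Proof* For $|j|\le s_1m+1$ and $|y|\le\frac34$, write $F(j+y)=j+N_j(y)/V_j(y)$, where

$$
N_j(y):=\sum_{l\ne0}\frac{c_{j+l}}{c_j}\,l\,w(y-l),\qquad V_j(y):=\sum_l\frac{c_{j+l}}{c_j}\,w(y-l).
$$

We have $|c_{j+l}/c_j-1|\lesssim\min\{1,|l|/m\}$ and $|w^{(i)}(r)|\lesssim|r|^{p-2-i}$ for $i\le2$. Hence $N_j'$ and $N_j''$ are bounded, and

$$
V_j=\tau+e_j,\qquad \tau(y):=\sum_{l\in\mathbb Z}w(y-l),\qquad e_j=O(m^{p-1}),\quad e_j',e_j''=O(1/m).
$$

Also $N_j=O(m^p)$, $V_j\gtrsim1$, $N_{j+1}-N_j=O(m^{p-1})$, and $V_{j+1}-V_j=O(1/m)$. This gives the last formula of (a).

By (A2), $v_j=j+\frac12+\psi(j+\frac12)+O(m^{p-2})$, where

$$
\psi(x):=\frac{\sum_r f((x+r)/m)\,r\,w(r)}{\sum_r f((x+r)/m)\,w(r)},\qquad r\in\mathbb Z+\tfrac12 .
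$$

Regard both sums as functions of $s=x/m$. The numerator divided by $m^p$ is a Riemann sum and converges to $fG$, while the denominator converges to $f/h(\frac12)$. Both limits hold in $C^1$ on compact subsets of $(-1,1)$. This proves (d). Since $\psi(0)=0$, it also gives

$$
N_j(y)=m^pG(j/m)+o(m^{p-1}|j|)+O(1). \tag{4}
$$

In the range of the proposition, therefore, $N_j=(1+o(1))\Lambda$.

The function $\tau-w$ is bounded in $C^2[-\frac34,\frac34]$, and $\varepsilon=o(\delta)$ by (A3). On compact subsets of $(0,1)$ we have $\tau\to1/h$ in $C^2$, with $(1/h)''>0$ and $\tau'(\frac12)=0$. Inserting these facts into $F=j+N_j/V_j$ and its derivatives yields (a) and (b). In particular, $|F'|\lesssim\Lambda(y^2+\varepsilon^2)^{(1-p)/2}$ on the cell, and

$$
|F'|=(2-p+o(1))\,\Lambda|y|^{1-p}\quad\text{for }\theta\delta\le|y|=o(1).
$$

The lower bound $\lambda$ follows because $\Lambda\delta^{1-p}=1$.

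On $[\frac14,\frac34]$ we have $F'=-N_j\tau'/V_j^2+O(1)$ with $\tau'(y)/(y-\frac12)\asymp1$. Also $-F''\asymp\Lambda$ in a fixed neighborhood of $y=\frac12$. This proves (c).

Finally, let $x$ be in the closure of $C_i$ with $|i|\le|j|$. By (4), $F(x)$ lies strictly between $i$ and $0$ if $|i|\ge|j|/2$, and $F(x)=i+o(|j|)$ otherwise. This proves (e). ∎

Let $R$ satisfy $m^{1-p+2\eta}\lesssim R\le s_0m/2$. It will be chosen in Sect. 5. Let $\Omega$ be the union of the cells $C_j$ with $-s_0m-2\le j\le-R$. The next lemma shows that the second images of the midpoints of these levels rarely cluster.

**Lemma 3** *There is a set $Z$ of levels in $\Omega$ such that each unit interval contains $F(v_j)$ for at most $\log m$ levels $j\in\Omega\setminus Z$. One can take $Z=\emptyset$ if $p<\frac12$, and $|Z|=o(m)$ if $p=\frac12$.*

*Proof* For $p>\frac12$, let $Z$ contain all levels. By Proposition 2(a),(d), the increment $F(v_{j+1})-F(v_j)$ is $1+O(m^{2p-1})$, which settles the case $p<\frac12$.

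For $p=\frac12$ the increment is $\chi(j/m,v_j)+o(1)$, where

$$
\chi(s,y):=1+h(\tfrac12)G(s)G'(s)h'(y).
$$

Let $Z_\beta:=\{j:|\chi(j/m,v_j)|\le\beta\}$. The zero set of the continuous function $\chi$ is null, since $h'$ is analytic and nonconstant on $(0,1)$. By (d), the points $(j/m,\,v_j\bmod1)$ become equidistributed. Hence $\limsup_m|Z_\beta|/m\to0$ as $\beta\to0$.

If $j\notin Z_\beta$, then the increments keep their sign and exceed $\beta/2$ in modulus for $c_\beta m^{1/2}$ levels on either side of $j$, with some $c_\beta>0$. Since $F(v_j)-j=O(m^{1/2})$, a unit interval contains $O_\beta(1)$ values $F(v_j)$ with $j\notin Z_\beta$. Now let $\beta$ tend to zero sufficiently slowly. ∎

## 4 The distribution of the iterates

The map $F$ expands strongly except near the levels and the midpoints. We group the steps taken there. Let $K:=\log m$ if $p\ne\frac12$. If $p=\frac12$, let $K\to\infty$ so slowly that $K\le\log m$ and $K|Z|=o(m)$. Put

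$$
B_j:=\{x:|x-j|\le1/K\},\qquad W_j:=\{x:|x-j-\tfrac12|\le K/\Lambda(j)\}.
$$

**Definition 1** The *trap* $T_j$ is the set of points whose entire orbit lies in $B_j$, and $T:=\bigcup_jT_j$. The *exceptional set* is

$$
H:=\bigcup_{j\in Z}W_j\ \cup\ \Big\{x\in\bigcup_jW_j:\ |(F^2)'(x)|<\log^4m\Big\}.
$$

For $x\in\Omega\setminus(T\cup H)$, define

$$
\Phi(x):=\begin{cases}\text{the first iterate of $x$ outside $B_j$}&\text{if }x\in B_j,\\ F^2(x)&\text{if }x\in W_j,\\ F(x)&\text{otherwise.}\end{cases}
$$

We write $\Phi'$ for the derivative of the corresponding power of $F$. The points $x_0,\Phi(x_0),\Phi^2(x_0),\dots$ are called *visits*. Their sequence ends when it enters $T$, enters $H$, or leaves $\Omega$. In the first two cases the orbit is called *captured* and *lost*, respectively.

By Proposition 2(b), for each fixed $\vartheta\in(0,1)$ the interval $|x-j|\le\vartheta\delta$ is mapped into its interior, while the points of $B_j$ with $|x-j|\ge\delta/\vartheta$ move away geometrically. Hence

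$$
|T_j|=(2+o(1))\,\delta(j). \tag{5}
$$

An orbit makes at most two visits to any cell. If $x\in W_j\setminus H$, then $|F'(x)|\lesssim K$, and therefore

$$
|F'(F(x))|\gtrsim\log^3m,\qquad |F'(x)|\ge1/m. \tag{6}
$$

**Lemma 4** *The exceptional set satisfies*

$$
\int_{H\cap\Omega}\frac{dx}{\Lambda(x)}\lesssim
\begin{cases}\big(m^{3-3p}\log^5m+K|Z|\,m^{2-2p}\big)R^{-2},&p\le\frac12,\\ m^{2-2p}R^{-1}\log m,&p>\frac12.\end{cases}
$$

*Proof* The second bound, and the term containing $Z$, follow from $|W_j|=2K/\Lambda(j)$.

Let $p\le\frac12$, and consider the levels with $Q\le|j|\le2Q$, where $\Lambda\asymp m^{p-1}Q$. By Proposition 2(d), $v_j-j$ decreases in steps $\asymp m^{p-1}$ over a range $O(\Lambda)$. Since $\Lambda\lesssim m^{1-p}$,

$$
\#\{j:d(v_j)\le r\}\lesssim\Lambda\,(1+rm^{1-p})\lesssim Qr\qquad\text{for }r\ge1/\Lambda. \tag{7}
$$

For $x\in W_j$ we have $|F(x)-v_j|\lesssim K^2/\Lambda$. If $d(v_j)$ exceeds a large multiple of $K^2/\Lambda$, then Proposition 2(b),(c) gives

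$$
|(F^2)'(x)|\gtrsim\Lambda^2\,d(v_j)\,|x-\xi_j| .
$$

For such $j\notin Z$ we obtain $|H\cap W_j|\lesssim\log^4m/(\Lambda^2d(v_j))$. By (7), these measures sum to $O(Q\Lambda^{-2}\log^5m)$, and the levels with smaller $d(v_j)$ contribute $O(QK^3\Lambda^{-2})$. Divide by $\Lambda$ and sum over $Q=R,2R,4R,\dots$ ∎

Introduce the transfer operator on $\Omega$ and its restriction to points away from $\frac12\mathbb Z$,

$$
(\mathcal Pg)(x):=\sum_{\Phi(z)=x}\frac{g(z)}{|\Phi'(z)|},\qquad \mathcal P_tg:=\mathcal P(g\,1_{\{d>t\}}).
$$

We use the norm $\|g\|:=\sup_\Omega\Lambda|g|$. The parameter $t\in(0,\frac14]$ is fixed while $m\to\infty$. Constants are independent of $t$ unless they carry $t$ as a subscript.

**Lemma 5** *We have $\|\mathcal P-\mathcal P_t\|\lesssim t$. In particular, $\|\mathcal P\|\lesssim1$.*

*Proof* If $\Phi(z)=x$, then $\Lambda(z)=(1+o(1))\Lambda(x)$. It therefore suffices to sum $1/|\Phi'(z)|$ over the preimages $z$ of $x$ with $d(z)\le t$. There are three cases.

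First, let $|z-j|\le t$, and let $z'$ be the last iterate of $z$ before $x$. Then $\theta\delta<|z'-j|\le t$ and $1/K<x-j\lesssim\Lambda t^{2-p}$. For each $j$ there are at most two such points $z'$, and

$$
|F'(z')|\asymp\Lambda^{1/(2-p)}(x-j)^{(1-p)/(2-p)} .
$$

For each $r\ge1$, at most two points reach $z'$ in $r$ steps inside $B_j$, because all iterates after the initial one lie to the right of $j+\theta\delta$, where $F$ is increasing. These steps contribute a factor of at least $\lambda^r$ to $|\Phi'|$. The sum for this case is thus at most a constant times

$$
\Lambda^{-1/(2-p)}\sum_{j:\ 1/K<x-j\lesssim\Lambda t^{2-p}}(x-j)^{-(1-p)/(2-p)}\lesssim K\Lambda^{-1/(2-p)}+t .
$$

Second, let $|z-j-\frac12|\le t$ and $z\notin W_j$. There are at most two such preimages for each $j$, and

$$
|F'(z)|\asymp\big(\Lambda\,(F(\xi_j)-x)\big)^{1/2}\gtrsim K,\qquad F(\xi_j)-x\lesssim\Lambda t^2 .
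$$

The values $F(\xi_j)=v_j+O(1/\Lambda)$ have spacing $1+o(1)$. Hence the sum is $O(1/K+t)$.

Third, let $z\in W_j\setminus H$. Then $|x-F(v_j)|\lesssim K^2$, so Lemma 3 leaves $O(\log^3m)$ possible levels $j$. The map $F$ is at most two-to-one on $W_j$. By (6) and Proposition 2(b),(c), the same is true on $F(W_j\setminus H)$, which has diameter $o(1)$. Each preimage contributes at most $\log^{-4}m$, so the sum is $o(1)$. ∎

Now let $x_0$ be uniformly distributed on an interval $E\subset[-s_0m,-2R]$ with $|E|\asymp m^p\log m$. The function

$$
\rho:=\sum_{i\ge0}\mathcal P^i\big(1_E/|E|\big)
$$

is the density of the expected number of visits. The sum has $O(m)$ nonzero terms, so $\|\rho\|<\infty$.

We compare $\rho$ with a density that does not refer to $H$. Call an iterate $x_k$, $k\ge1$, an *arrival* if $d(x_{k-1})\ge t/2$. Let $E^+$ be the 1-neighborhood of $E$, and set

$$
\rho_t^*(x):=\frac1{|E|}\sum\frac1{|(F^k)'(x_0)|}.
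$$

The sum is over all $k$ and $x_0\in E^+$ for which $x_k=x$ is an arrival and the derivative is nonzero. By a change of variables, integrals of $\rho_t^*$ count arrivals, with $x_0$ weighted by $dx_0/|E|$. By Proposition 2, successive arrivals of one orbit in or near $\Omega$ are $\gtrsim t^2\Lambda$ apart.

**Lemma 6** *There are an integer $\nu=\nu(p)$ and a constant $c>0$ such that $\rho_t:=\mathcal P_t^\nu\rho$ satisfies*

$$
\rho_t^*(x')\ge\exp\!\big(-O_t(|x-x'|/\Lambda)-O(1/m)\big)\,\rho_t(x)\qquad\text{for }x\in\Omega,\ |x-x'|\le ct^2\Lambda .
$$

*Proof* Each term of $\rho_t(x)$ has the form $|E|^{-1}|(F^k)'(x_0)|^{-1}$, where $x_k=x$, the point $x_{k-\nu}$ is a visit, and $d(x_l)>t$ for $k-\nu\le l<k$. We extend the local inverse of $F^k$ to $U:=[x-ct^2\Lambda,\,x+ct^2\Lambda]$.

Within $t/2$ of each of these $\nu$ points, $|F'|\gtrsim t\Lambda$ and $|F''|\lesssim\Lambda/t$. For small $c$, we can therefore pull $U$ back through these neighborhoods. The logarithm of the derivative of this inverse varies by $O_t(|x-x'|/\Lambda)$ between $x$ and $x'$. The resulting interval has length $O_t(\Lambda^{1-\nu})$. Put $\zeta:=2+p/(1-p)$. Since $\Lambda\gtrsim m^{2\eta}$, we can choose $\nu=\nu(p)$ so that this length is at most $m^{-\zeta-2}$.

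For $l<k-\nu$, put $\Pi_l:=|(F^{k-\nu-l})'(x_l)|$. Every application of $\Phi$ expands. So does the second step of each pair, by (6), and each step inside a set $B_j$ expands by at least $\lambda$. There are $O(m)$ visits, and hence

$$
\Pi_l\ge1,\qquad\sum_l\Pi_l^{-1}\lesssim m .
$$

Moreover, $|F'(x_l)|\ge1/m$, and $x_l$ is at least $\theta\delta$ from the integers. Thus $|F''|\lesssim1/\delta$ near $x_l$, and $|F''/F'|\le m^\zeta$ within $m^{-\zeta}$ of $x_l$. Backward induction on $l$ now shows that the pullback to $x_l$ exists and has length at most $2m^{-\zeta-2}/\Pi_l$. Indeed, the logarithm of the derivative varies over all these steps by at most $2m^{-2}\sum_l\Pi_l^{-1}=O(1/m)$.

The inverse maps $U$ into $E^+$, and $x'$ is an arrival of the orbit so obtained. For fixed $k$, two such inverses that agree at one point of $U$ agree everywhere. Distinct terms of $\rho_t(x)$ therefore give distinct terms of $\rho_t^*(x')$. ∎

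**Proposition 7** *Uniformly in $E$, we have $\rho\lesssim1/\Lambda$ and $0\le\rho-\rho_t\lesssim t/\Lambda$ on $\Omega$.*

*Proof* An orbit has $O_t(1)$ arrivals in $U$. Integrating Lemma 6 over $x'\in U$ gives $\|\rho_t\|=O_t(1)$. Iteration of the identity $\rho=1_E/|E|+\mathcal P\rho$ gives

$$
\rho-\rho_t=\sum_{i<\nu}\mathcal P_t^i\Big(\frac{1_E}{|E|}+(\mathcal P-\mathcal P_t)\rho\Big).
$$

By Lemma 5, $\|\rho-\rho_t\|\lesssim1/\log m+t\|\rho\|$. One sufficiently small value of $t$ shows that $\|\rho\|\lesssim1$. The second assertion then follows for every fixed $t$. ∎

## 5 Convergence analysis

Fix $\kappa,u_0>0$, and let $E\subset[-s_0m,-\kappa m]$ be as above, with right endpoint $e$. We measure distance in units of $D$ by

$$
\Theta(x):=\int_{e+1}^x\frac{dr}{D(r)},
$$

with $\Theta=+\infty$ on $[0,\infty)$. Note that $\Theta=o(1)$ on $E$. Suppose that $\Theta(-R)\ge u_0+1$. For $0\le u\le u_0$, let $Y_u$ be the union of the cells from the first one that meets $E$ to the last one with $\Theta(j)\le u$. Let $\omega$ be the probability that the orbit is lost in $Y_{u_0}$.

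**Proposition 8** *Uniformly in $E$ and $u\in[0,u_0]$, the function $S(u):=\mathbb P(\Theta(x_\infty)>u)$ satisfies*

$$
S(u)=e^{-u}+O(t)+O_t(\omega)+o(1).
$$

*Proof* Write $\approx$ for equality up to $O(t)+O_t(\omega)+o(1)$. Sums over $j$ run over the levels in $Y_u$. With $\delta_j:=\delta(j)$, we have $\sum_j\delta_j/\Lambda(j)\lesssim1$. Put

$$
M_j:=\sup_{C_j}\rho_t,\qquad \sigma:=\sum_j2\delta_jM_j\lesssim1 .
$$

Proposition 7 and Lemma 6 give

$$
\rho\le M_j+O(t/\Lambda),\qquad \rho_t^*\ge(1-o(1))M_j\qquad\text{on }C_j. \tag{8}
$$

We show that $\sigma$ approximates both the probability of capture and the expected distance traveled.

Let $\alpha:=\sum_j\int_{T_j}\rho$ be the probability of capture in $Y_u$. By (5) and (8), $\alpha\le\sigma+O(t)+o(1)$. Conversely, an orbit has at most one arrival in $T$. If this arrival lies in $Y_u$ and the orbit starts in $E$, then the orbit is captured or lost in $Y_u$. Hence

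$$
\sigma-o(1)\le\sum_j\int_{T_j}\rho_t^*\le\alpha+\omega+o(1),
$$

and $\alpha\approx\sigma$.

Next, an iterate skipped by $\Phi$ has its predecessor in some $B_j$ or $W_j$, so it is not an arrival. Thus every arrival in $Y_u$ is a visit, unless the orbit is lost in $Y_u$ or starts in $E^+\setminus E$. Because of the spacing of the arrivals, the sum of $\delta$ over the arrivals of any one orbit in $Y_u$ is $O_t(1)$. Therefore

$$
\sum_j\delta_j\int_{C_j}\rho_t^*\le\sum_j\delta_j\int_{C_j}\rho+O_t(\omega)+o(1).
$$

Together with the two inequalities in (8), this shows that the visits are equidistributed within the cells:

$$
\sum_j\delta_j\int_{C_j}|\rho-M_j|\approx0 . \tag{9}
$$

Let $X$ be the last visit if the sequence of visits ends in $Y_u$, and otherwise the first visit beyond $Y_u$. Telescoping gives

$$
\mathbb E\,\Theta(X)=\int_{Y_u\setminus(T\cup H)}\big(\Theta(\Phi(x))-\Theta(x)\big)\rho(x)\,dx+o(1).
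$$

The difference in the integrand is $O(\delta_j)$ on $C_j$. By Proposition 2(a) and (3), it equals $2\delta_j\,(h(x)/\bar h+o(1))$ outside $B_j\cup W_{j-1}\cup W_j$, a set of measure $o(1)$. Hence (9) yields $\mathbb E\,\Theta(X)\approx\sigma\approx\alpha$.

An orbit captured in $T_j$ has its limit in $B_j$, and an orbit that passes $Y_u$ never returns. Capture in the last cell of $Y_u$ has probability $o(1)$. Consequently $\alpha\approx1-S(u)$ and

$$
\mathbb E\,\Theta(X)\approx\mathbb E\min\{\Theta(x_\infty),u\}\approx\int_0^uS(v)\,dv=:I(u).
$$

Thus $I'+I\approx1$ with $I(0)=0$. Integration gives $I(u)\approx1-e^{-u}$, and so $S(u)\approx1-I(u)\approx e^{-u}$. ∎

**Theorem 9** *Assume (A1)–(A4), and let $x_\infty$ be the limit of the adaptive MM iteration for (2). As $m\to\infty$, the following hold.*

*a. If $0<p<\frac12$, then $\big|\int_{x_0}^{x_\infty}dx/D(x)\big|$ converges in distribution to an exponential variable with mean one, and it is asymptotically independent of $x_0/m$.*

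*b. If $\frac12\le p<1$, then $x_\infty/m\to0$ in probability. If $p>\frac12$, then $\mathbb P(|x_\infty|\le m^{2-2p}\log^2m)\to1$.*

*Proof* By reflection, and since $\kappa$ is arbitrary, it suffices to treat $x_0\in[-s_0m,-\kappa m]$. Divide this interval into equal intervals $E$ of length $\asymp m^p\log m$. Put $R_*:=m^{(2-p)(1-p)}$. Then $R_*\le m$ if and only if $p\ge p_*$. For $R\le\kappa m/2$, definition (3) gives

$$
\Theta(-R)\asymp\int_\Omega\frac{\delta}{\Lambda}\,dx\asymp(R_*/R)^{1/(1-p)} . \tag{10}
$$

Let $p<\frac12$. Given $u_0$, take $R:=a\min\{m,R_*\}$, with a constant $a>0$ so small that $R\le\kappa m/2$ and $\Theta(-R)\ge u_0+1$. We claim that the average of $\omega$ over the intervals $E$ tends to zero.

If $p\ge p_*$, then Proposition 7 and Lemma 4 give

$$
\omega\lesssim m^{3-3p}R_*^{-2}\log^5m=m^{(1-p)(2p-1)}\log^5m\to0 .
$$

If $p<p_*$, then each set $Y_{u_0}$ has length $O(m^{p(2-p)/(1-p)})$. A given point therefore belongs to a fraction $O(m^{p(2-p)/(1-p)-1})$ of these sets. By Proposition 7 and Lemma 4, the average of $\omega$ is at most a constant times

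$$
m^{p(2-p)/(1-p)-1}\,m^{1-3p}\log^5m=m^{p(2p-1)/(1-p)}\log^5m\to0 .
$$

Apply Proposition 8, letting first $m\to\infty$ and then $t\to0$. The average of $|S(u)-e^{-u}|$ over the intervals $E$ tends to zero. This proves statement a.

If $p=\frac12$, take $R:=\kappa m/2$. If $p>\frac12$, take $R:=m^{2-2p}\log^2m$. By Proposition 7, (5), and (10), the probability of capture in $\Omega$ tends to zero. By Proposition 7 and Lemma 4, so does the probability of loss. An orbit that leaves $\Omega$ satisfies $|x_\infty|\le R$, by Proposition 2(e). This proves statement b. ∎

**Corollary 10** *Under (A1)–(A4), the adaptive iteration satisfies $x_\infty/m\to0$ in probability if and only if $p>p_*$. More precisely:*

*a. If $p<p_*$, then $|x_\infty-x_0|/D(x_0)$ is asymptotically exponential with mean one, where $D(x_0)=O(m^{p(2-p)/(1-p)})=o(m)$.*

*b. If $p=p_*$, then $x_\infty/m$ has a limit distribution without atoms.*

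*c. If $p_*<p<\frac12$, then for every $a>0$,*

$$
\mathbb P\big(|x_\infty|\le a\,m^{(2-p)(1-p)}\big)\to\exp\big(-\gamma\,a^{-1/(1-p)}\big),\qquad \gamma:=\frac{2(1-p)}{\bar h\,|G'(0)|^{(2-p)/(1-p)}} .
$$

*Proof* We evaluate the integral in Theorem 9a. If $p<p_*$, then $D=o(m)$. Hence $x_\infty-x_0=o(m)$ in probability, and $D$ is asymptotically constant between these two points.

If $p=p_*$, then $D(ms)/m$ does not depend on $m$, and its reciprocal is not integrable at $0$. Given $x_0/m$, the integral therefore determines $x_\infty/m$ through a fixed, continuous, strictly monotone function.

If $p>p_*$, then $R_*=o(m)$. Since $G(s)\sim G'(0)s$, the integral of $1/D$ from any $x_0\in[-s_0m,-\kappa m]$ to $-aR_*$ tends to $\gamma a^{-1/(1-p)}$. The case $p\ge\frac12$ is Theorem 9b. ∎

## 6 Application to image denoising

For very small $\varepsilon$, the scalar problem also governs the methods of [4] when they start from a constant image. Let $\mathbf 1$ denote the image with all entries equal to one.

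**Corollary 11** *Assume (A1), (A2), and (A4). For each $m$, let $b\in\mathbb Z^n$ have a histogram proportional to $(c_j)$. In (1), let $A=I$, $\mu>0$, $0<q<p$, and $\operatorname{Ker}L=\operatorname{span}\{\mathbf 1\}$. Start from $x^{(0)}=x_0\mathbf 1$ with an initial subspace that contains $\mathbf 1$. Write $x^{(k)}=\bar x_k\mathbf 1+z_k$ with $z_k\perp\mathbf 1$.*

*If $\varepsilon$ is sufficiently small, depending on $m$ and these data, then $\sup_k\|z_k\|_2\le\varepsilon$ for both methods. FMM-GKS satisfies $|\bar x_k-x_0|\le2$ for all $k$. For AMM-GKS, Theorem 9 and Corollary 10 hold with $x_\infty$ replaced by any limit point of $(\bar x_k)$.*

*Proof* Here $m$ is fixed and $\varepsilon\to0$. Constants may depend on the data, but not on $k$ or $\varepsilon$.

For AMM-GKS, suppose that $\|z_k\|_2\le\varepsilon$. Then the regularization weights are $\gtrsim\varepsilon^{q-2}$. Let $w_i$ be the fidelity weights, let $\hat x:=\sum_iw_ib_i/\sum_iw_i$, and put $g_i:=w_i(\hat x-b_i)$. The $g_i$ are bounded, except possibly for the pixels at the level nearest to $\bar x_k$. Those have a common sign and $\sum_ig_i=0$, so they are bounded too.

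Comparing the majorant at $x^{(k+1)}$ and at $\hat x\mathbf 1$ gives $\varepsilon^{q-2}\|z_{k+1}\|_2^2\lesssim|g^Tz_{k+1}|$. By induction, $\|z_k\|_2\lesssim\varepsilon^{2-q}=o(\varepsilon)$ for all $k$. Since $|w'/w|\le1/\varepsilon$, we have $w_i=(1+o(1))\,w(\bar x_k-b_i)$. Optimality in the direction $\mathbf 1$ gives $\bar x_{k+1}=\hat x+o(1)$. Hence

$$
\bar x_{k+1}=F_0(\bar x_k)+o(1)
$$

uniformly while $|\bar x_k|\le s_1m$, where $F_0$ is the continuous map obtained for $\varepsilon=0$, with $F_0(j)=j$.

The estimates of Sects. 3–5 apply to $F_0$ as well. By Proposition 2(b), all but at most two points of $T_j$ eventually enter $[j-\theta\delta,j+\theta\delta]$. This interval and those in Proposition 2(e) are mapped into their interiors. If the $F_0$-orbit of $x_0$ enters such an interval, then for small $\varepsilon$ the sequence $\bar x_k$ enters it and remains there. Choosing $\varepsilon$ so that this fails with probability at most $1/m$ proves the assertion.

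For FMM-GKS, testing the normal equations with $z_{k+1}$ gives

$$
\|z_{k+1}\|_2\lesssim\varepsilon^{p-q}(\|z_k\|_2+\varepsilon)+\varepsilon^{-2}\|z_k\|_2^3 ,
$$

so that $\|z_k\|_2\lesssim\varepsilon^{1+p-q}$. Testing them with $\mathbf 1$ gives

$$
\bar x_{k+1}-\bar x_k=-\frac{\varepsilon^{2-p}}n\sum_i(x_i^{(k)}-b_i)\,w(x^{(k)}_i-b_i)=O(\varepsilon).
$$

There is an $r\in(0,\frac18)$, independent of $\varepsilon$, such that this step points toward the level $j$ whenever $r\le|\bar x_k-j|\le2r$ and $|j|\le s_1m$. The mean cannot cross such a band outward, and so $|\bar x_k-x_0|\le2$. ∎

## 7 Conclusions

For the model problem (2) under (A1)–(A4), the choice of majorant decides which minimizer is computed. Fixed majorants stop at a neighboring gray level. Adaptive majorants travel an exponentially distributed distance of size $o(m)$ when $p<(3-\sqrt5)/2$, and end within $o(m)$ of the global minimizer, in probability, when $p>(3-\sqrt5)/2$.

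These results are asymptotic in the number of levels and assume exact arithmetic. They do not cover histograms with sampling noise larger than (A2) allows, or deblurring problems such as those computed in [4]. For $p\ge\frac12$ we have bounded the error but have not determined its exact order.
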